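\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[margin=30mm]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sM}{\mathsf{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[The Cost of Controlling Subdiffusion by Impulses]{The Cost of
Approximate Controllability\\ of Subdiffusion by Localized Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
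We study the least norm of $m\geq2$ jumps, supported in a non-dense open set
$\omega$ and applied at fixed instants before the final time, that steer a
Caputo diffusion equation of order $0<q<1$ on a smooth bounded domain to within
$\eps$ of any target in the unit ball of $\dom(-\Delta)^{s/2}$. With
$\Lambda=\eps^{-1/s}$, the logarithm of this cost always has exact order
$\Lambda\log\Lambda$. Suppose that the dimension is one, or that the
uncontrolled region consists of finitely many disjoint centrally symmetric
convex bodies inside the domain. Then, for almost every order and almost all
instants, the logarithm is asymptotic to
$\frac{m}{m-1}(1-\frac q2)\,\ell\,\Lambda\log\Lambda$, where $\ell$ is the
largest distance to $\omega$. In the same geometries and for every order, a
distributed control that stops before the final time obeys this law without the
factor $\frac m{m-1}$. For $s<2$, the results on jumps persist under a bounded
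non-linearity and non-local and impulsive terms with relatively compact range.
They also give the decay rate of the value of a quadratic Bolza problem.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the fractional system
\begin{equation}\label{sys}
\begin{cases}
{}^{C}D_t^q x(t)=Ax(t)+f(t,x(t),(Hx)(t)),
\quad t\in(0,b]\setminus\{t_1,\dots,t_m\},\\
x(0)+g(x)=x_0,\qquad \triangle x(t_i)=I_i(x(t_i^-))+Dv_i,\quad i=1,\dots,m,
\end{cases}
\end{equation}
which is steered through its jumps alone. The Caputo derivative has order
$0<q<1$, and the instants $0=t_0<t_1<\dots<t_m<t_{m+1}=b$ are fixed. The state
space is $X=L^2(\Omega;\R)$, where $\Omega\subset\R^d$ is a bounded connected
open set with smooth boundary, and $A$ is the Dirichlet Laplacian. The control
is $v=(v_1,\dots,v_m)\in X^m$, and $D$ is multiplication by the indicator of a
non-empty open set $\omega\subset\Omega$ that is not dense in $\Omega$. The
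Volterra term is $(Hx)(t)=\int_0^t h(t,\tau,x(\tau))\,d\tau$, the map $g$ is
non-local, and the $I_i$ are uncontrolled jumps. We measure distances along
paths in $\Omega$ and put
\[
\ell=\sup_{y\in\Omega}\dist(y,\omega)>0 .
\]

Equations of this type describe diffusion slowed down by memory. The linear
equation without jumps is approximately controllable by a control distributed
over $(0,b)\times\omega$ \cite{FY}, but it is not null controllable
\cite{LuZ,Null}; see also the survey \cite{Survey}. One therefore has to accept
an error $\eps$, and the practical question is how fast the control grows as
$\eps\to0$. This question also belongs to optimal control, because its answer
determines the accuracy obtained by minimizing a terminal error plus a small
multiple of the control energy.

Guechi, Debbouche and Torres \cite{GDT} consider \eqref{sys} in a Banach space,
with an additional distributed control, and address approximate controllability
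and a Bolza problem. They impose a resolvent condition on the Gramian of each
single jump. That condition carries no rate, and it fails for localized jumps
(Remark~\ref{r:one}). The cost of approximate control has been estimated for the
heat equation, with distributed controls \cite{FCZ} and with impulses
\cite{PWX}, for waves \cite{LL}, and for the space-fractional heat equation
\cite{RS}. For time-fractional diffusion, the closest quantitative results known
to us are the logarithmic stability estimates of Kian, Soccorsi and Triki
\cite{KST}. We know of no earlier determination of the order of the cost for
\eqref{sys}, even in the linear case.

We find that order and, under further conditions, the leading constant. Let
$\cC_s(\eps)$ be the worst-case cost of approaching the unit ball of
$\dom(-A)^{s/2}$ within $\eps$, and write $\Lambda=\eps^{-1/s}$. Assume that
$m\geq2$ and $0<s<2$, that the data are continuous, that $f$ is bounded, and
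that $g$ and the $I_i$ have relatively compact ranges. For the linear system any
$s>0$ is allowed. We prove that
\[
\log\cC_s(\eps)\asymp\Lambda\log\Lambda\qquad(\eps\to0)
\]
for all orders and instants. Now suppose also that
\begin{itemize}
\item[(G)] either $d=1$, or $\Omega\setminus\omega$ is a finite union of
pairwise disjoint, compact, centrally symmetric convex bodies in $\Omega$.
\end{itemize}
A ball controlled from a collar of its boundary is an example. Then, for almost
every $q$ (including $q=\frac12$) and almost all instants,
\begin{equation}\label{law}
\log\cC_s(\eps)\sim\frac{m}{m-1}\Bigl(1-\frac q2\Bigr)\,\ell\,\Lambda\log\Lambda .
\end{equation}
Under (G) and for every $q$, the linear equation with a distributed control that
stops before time $b$ satisfies \eqref{law} without the factor $\frac m{m-1}$.
So, when \eqref{law} holds, two impulses cost the square of a distributed
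control on the logarithmic scale, and three cost its power $\frac32$. Without
(G), we bound the constant above and below, with the same dependence on $q$ and
$m$. Both usual notions of impulsive solution are covered.

The mechanism is the following. At high frequencies the solution operator has a
divergent expansion in powers of $A^{-1}$, with coefficients of size about
$k^{qk}$. Polynomials in $A$ preserve supports, so the jumps can be combined to
cancel $N$ terms of this expansion. This is a Hermite--Pad\'e problem, and
$\frac m{m-1}$ comes from counting its unknowns and equations. The two dual
types of approximants, as in Mahler's theory \cite{Mahler}, give the upper and
the lower bound. Under (G), cancelling $N$ terms gives access to frequencies up
to $2N/\ell$. We also use a quantitative form of Watson's uniqueness argument
for asymptotic series \cite{Watson}. Exponents of the form $n\log n$ are
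familiar from the eigenvalues of integral operators with entire kernels
\cite{Widom}.

Section~\ref{sec:2} fixes the definitions and collects the standard tools.
Mild solutions are constructed in Section~\ref{sec:3}. Section~\ref{sec:4}
proves approximate controllability with the exact order of the cost.
Section~\ref{sec:5} treats the leading constant and the Bolza problem.

\section{Preliminaries}\label{sec:2}

Put $L=-A$, $I=[0,b]$ and $\|\phi\|_s=\|L^{s/2}\phi\|$. Let $\Pi_\mu$ be the
spectral projector of $L$ for the eigenvalues in $[0,\mu^2]$, and let
\[
\omega_r=\{y\in\Omega:\dist(y,\Omega\setminus\omega)>r\}.
\]
For a polynomial $P=\sum p_kz^k$ we write $|P|_\rho=\sum|p_k|\rho^k$. Also,
$\sinc t=(\sin t)/t$. Positive constants $c,C$ may change from line to line, but
never depend on $\eps$ or on the large integers $n,N,M$. The constant in
$O(\eta)$ depends only on $m$. The space $PC(I,X)$, with the supremum norm,
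consists of the functions that are continuous except at $t_1,\dots,t_m$, where
they are left continuous and have right limits.

The Caputo derivative is
${}^CD^q_tx(t)=\Gamma(1-q)^{-1}\int_0^t(t-\tau)^{-q}x'(\tau)\,d\tau$. The
associated solution operators are $S_q(t)=S(t,L)$ and $T_q(t)=T(t,L)$, where
\[
S(t,z)=E_{q,1}(-t^qz),\qquad T(t,z)=t^{q-1}E_{q,q}(-t^qz),\qquad
E_{q,p}(z)=\sum_{k\geq0}\frac{z^k}{\Gamma(qk+p)}.
\]

\begin{definition}\label{d:mild}
Given an initial value $z_0$, a bounded source $F$ and jumps $z_1,\dots,z_m$,
set $x(t)=S_q(t)z_0+\int_0^tT_q(t-\tau)F(\tau)\,d\tau$ on $[0,t_1]$. On
$(t_i,t_{i+1}]$ use one of the formulas
\begin{align}
x(t)&=S_q(t-t_i)[x(t_i^-)+z_i]+\int_{t_i}^tT_q(t-\tau)F(\tau)\,d\tau,\tag{R}\\
x(t)&=\sum_{k=0}^iS_q(t-t_k)z_k+\int_0^tT_q(t-\tau)F(\tau)\,d\tau.\tag{F}
\end{align}
A \emph{mild solution} of \eqref{sys} is an $x\in PC(I,X)$ that satisfies these
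equations with $z_0=x_0-g(x)$, $F=f(\cdot,x,Hx)$ and $z_i=I_i(x(t_i^-))+Dv_i$.
\end{definition}

In case (R), used in \cite{GDT}, the memory is restarted at each impulse. In
case (F), from \cite{WFZ}, the full memory is kept. The \emph{linear system} is
\eqref{sys} with $f$, $g$, $I_i$ and $x_0$ equal to zero. Its final state is
\[
\cL v=\sum_{j=1}^mG_j(L)Dv_{m+1-j},
\]
where
\begin{align*}
G_j&=S(\tau_1,\cdot)\cdots S(\tau_j,\cdot),&\tau_j&=t_{m+2-j}-t_{m+1-j}
&&\text{in case (R)},\\
G_j&=S(\tau_j,\cdot),&\tau_j&=b-t_{m+1-j}&&\text{in case (F)}.
\end{align*}
For comparison, \emph{case} (C) is the linear equation ${}^CD^q_tx=Ax+Du(t)$,
$x(0)=0$, without jumps. Its control $u\in L^2(b_1,b_2;X)$ is extended by zero,
where $0\leq b_1<b_2<b$. In this case
$\cL u=\int_{b_1}^{b_2}T_q(b-t)Du(t)\,dt$, and we put
$\mathcal T=[b-b_2,b-b_1]$.

\begin{definition}\label{d:cost}
A system is \emph{approximately controllable} if the final states $x(b)$ of its
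mild solutions are dense in $X$. For $s>0$, its \emph{cost} is
\[
\cC_s(\eps)=\sup_{\|x_b\|_s\leq1}\ \inf\bigl\{\|v\|:\ \|x(b)-x_b\|\leq\eps
\text{ for some mild solution $x$ with control }v\bigr\}.
\]
Here $\|v\|$ is the Hilbert norm of the control and $\inf\emptyset=\infty$. With
$\Lambda=\eps^{-1/s}$, we denote by $a_-$ and $a_+$ the lower and upper limits,
as $\eps\to0$, of
\[
\frac{\log\cC_s(\eps)}{(1-q/2)\,\Lambda\log\Lambda}.
\]
For the three linear systems these quantities are written $\cC^0_s$ and
$a^0_\pm$.
\end{definition}

\begin{lemma}\label{l:dual}
The cost $\cC_s^0(\eps)$ is the least $K\geq0$ such that
\begin{equation}\label{dual}
\|\phi\|_{-s}\leq K\|\cL^*\phi\|+\eps\|\phi\|\qquad\text{for all }\phi\in X,
\end{equation}
and it is infinite if there is no such $K$.
\end{lemma}

\begin{proof}
The cost is at most $K$ exactly when the ball $\{\|x_b\|_s\leq1\}$ lies in the
weakly compact convex set $\{\cL v+e:\|v\|\leq K,\ \|e\|\leq\eps\}$. The two
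sides of \eqref{dual} are the support functions of these sets.
\end{proof}

We call a bounded function $G$ on $[0,\infty)$ \emph{observed} if
$\|DG(L)\phi\|\leq\|\cL^*\phi\|$ for all $\phi$. In cases (R) and (F), each
$G_j$ is observed. In case (C), the function
$\int_{\mathcal T}\vartheta(t)T(t,\cdot)\,dt$ is observed whenever
$\|\vartheta\|_{L^2}\leq1$.

\begin{lemma}[See \cite{CGT} for (a) and \cite{LR,LeZ} for (b)]\label{l:std}
\leavevmode
\begin{itemize}
\item[(a)] Let $\vartheta$ be an even entire function of exponential type at
most $r$, bounded on $\R$. Then $\vartheta(\sqrt L)\phi$ vanishes at distance
greater than $r$ from the support of $\phi$. If that support is at distance
greater than $r$ from $\partial\Omega$, then $\vartheta(\sqrt L)\phi$ is given
by the Fourier multiplier $\vartheta(|\xi|)$ on $\R^d$.
\item[(b)] For each non-empty open $B\subset\Omega$ there is $C_0\geq1$ such
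that $\|\Pi_\mu\phi\|\leq C_0e^{C_0\mu}\|\Pi_\mu\phi\|_{L^2(B)}$ for all $\mu>0$
and $\phi\in X$.
\end{itemize}
\end{lemma}

We next recall some facts about Mittag-Leffler functions \cite{GKMR}. For
$\lambda\geq0$,
\begin{equation}\label{real}
S(t,\lambda)\leq1,\qquad S(t,\lambda)\asymp(1+t^q\lambda)^{-1},\qquad
T(t,\lambda)\asymp t^{q-1}(1+t^q\lambda)^{-2}.
\end{equation}
Let $U$ be $S(t,\cdot)$ or $T(t,\cdot)$, with $t$ in a compact subset of
$(0,\infty)$. For $z\in\C$ and $r\geq0$,
\begin{equation}\label{neg}
|U(z)|\leq U(-|z|),\qquad U(-r)\geq c,\qquad
\log U(-r)=tr^{1/q}+O(\log(2+r)).
\end{equation}
The Laplace transforms of $S$ and $T$ in $t$ are $p^{q-1}/(p^q+z)$ and
$1/(p^q+z)$. Invert them along the boundary of
$\{|p|\geq1,\ |\arg p|\leq\vartheta_0\}$, where
$\frac\pi2<\vartheta_0<\min(\pi,\frac\pi{2q})$, and put $\zeta=-p^q$. This gives
\begin{equation}\label{cauchy}
U(z)=\int_\Sigma\frac{d\nu(\zeta)}{z-\zeta}\quad(\re z\geq0),\qquad
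\int_\Sigma e^{c|\zeta|^{1/q}}|d\nu|\leq C.
\end{equation}
On the curve $\Sigma$ we have $\re\zeta\leq-c$, and $|z-\zeta|\geq c(1+|z|)$
whenever $\re z\geq0$. Since $|\zeta|^M\leq(CM^q)^Me^{c|\zeta|^{1/q}}$,
expanding the Cauchy kernel gives, for $M\geq1$ and $\lambda>0$,
\begin{align}
S(t,\lambda)&=\frac{t^{-q}}{\Gamma(1-q)\lambda}
\Bigl[\sum_{k<M}\gamma_k(t^q\lambda)^{-k}+O\bigl((CM^q/\lambda)^M\bigr)\Bigr],
\qquad\gamma_k=\frac{(-1)^k\Gamma(1-q)}{\Gamma(1-q-qk)},\label{expS}\\
T(t,\lambda)&=\frac1\lambda\Bigl[\sum_{k<M}
\frac{(-1)^kt^{-qk-1}}{\Gamma(-qk)}\lambda^{-k}
+O\bigl((CM^q/\lambda)^M\bigr)\Bigr].\label{expT}
\end{align}

In cases (R) and (F), put $F_j=G_j/G_1$, $\beta_j=\tau_j^{-q}$ and
$\gamma(z)=\sum\gamma_kz^k$. By \eqref{expS}, $F_j$ has an asymptotic series
$\sum F_{j,k}z^k$ in $z=1/\lambda$. Up to a non-zero constant factor, it is
\begin{equation}\label{series}
z^{j-1}\gamma(\beta_2z)\cdots\gamma(\beta_jz)\ \text{ in case (R)},\qquad
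\gamma(\beta_jz)/\gamma(\beta_1z)\ \text{ in case (F)}.
\end{equation}

\begin{lemma}\label{l:gevrey}
For $M\geq1$, $k<M$ and $\lambda\geq CM^q$,
\[
|F_{j,k}|\leq C(CM^q)^k,\qquad
\Bigl|F_j(\lambda)-\sum_{k<M}F_{j,k}\lambda^{-k}\Bigr|\leq(CM^q/\lambda)^M.
\]
For the series \eqref{series}, the first bound holds with $M^{\re q}$, locally
uniformly for complex $\beta_j$ and $0<\re q<1$.
\end{lemma}

\begin{proof}
We have $\gamma_0=1$, and the reflection formula gives
$|\gamma_k|\leq(Ck^{\re q})^k$. Hence, on a disc $|z|\leq cM^{-\re q}$, the
truncation of $\gamma(\beta_jz)$ to $k<M$ differs from $1$ by at most $\frac12$.
The expressions \eqref{series} formed from these truncations are holomorphic and
uniformly bounded on the disc. Their coefficients of order $k<M$ are those of
\eqref{series}. Cauchy's estimates bound these coefficients and the Taylor
remainder, and \eqref{expS} bounds the error made by truncating.
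\end{proof}

\begin{remark}\label{r:one}
One jump never suffices for the linear system. If $m=1$ and
$0\neq w\in C_c^\infty(\Omega\setminus\overline\omega)$, then
$\phi=G_1(L)^{-1}w$ belongs to $X$ by \eqref{real}, and $\cL^*\phi=0$. Thus the
single-jump Gramian $S_q(\tau)DD^*S_q(\tau)^*$ used in \cite{GDT} is not
injective in our setting.
\end{remark}

\section{Existence of a mild solution}\label{sec:3}

The non-linear terms are subject to two hypotheses.
\begin{itemize}
\item[(H$_1$)] The map $f:I\times X\times X\to X$ is continuous and bounded, and
$h:I\times I\times X\to X$ is continuous.
\item[(H$_2$)] The maps $g:PC(I,X)\to X$ and $I_i:X\to X$ are continuous and
have relatively compact ranges.
\end{itemize}
For $x\in PC(I,X)$, let $\mathcal Fx$ be the function of
Definition~\ref{d:mild} with data $x_0-g(x)$, $f(\cdot,x,Hx)$ and
$I_i(x(t_i^-))$. Let $\mathcal Kv$ be the solution of the linear system, so that
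$(\mathcal Kv)(b)=\cL v$. The mild solutions of \eqref{sys} are the solutions of
$x=\mathcal Fx+\mathcal Kv$.

\begin{theorem}\label{t:exist}
Assume {\rm(H$_1$)--(H$_2$)}, in case {\rm(R)} or {\rm(F)}. Then $\mathcal F$ is
continuous with relatively compact range, and
$\sup_x\|(\mathcal Fx)(b)\|_{s'}<\infty$ for every $0<s'<2$. System \eqref{sys}
has a mild solution for every $v\in X^m$.
\end{theorem}

\begin{proof}
The values of a convergent sequence in $PC(I,X)$ lie in a compact subset of $X$.
Since $h$ and $f$ are uniformly continuous on compact sets, $\mathcal F$ is
continuous. By \eqref{real},
\[
\|L^{s'/2}S_q(t)\|\leq Ct^{-qs'/2},\qquad
\|L^{s'/2}T_q(t)\|\leq Ct^{q-1-qs'/2}.
\]
The second bound is integrable and $t_m<b$. This gives the estimate at time $b$.

The kernel $T_q$ is a limit, in the $L^1$ norm of operator-valued functions, of
continuous kernels acting in finite-dimensional spectral subspaces. By the
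Arzel\`a--Ascoli theorem, convolution with $T_q$ therefore maps bounded sets of
sources to relatively compact sets of continuous functions. The bounded map
$z\mapsto S_q(\cdot)z$ from $X$ to $C(I,X)$ preserves compactness. With (H$_2$),
and induction over the intervals in case (R), this shows that the range of
$\mathcal F$ is relatively compact. Schauder's theorem now applies to
$x\mapsto\mathcal Fx+\mathcal Kv$.
\end{proof}

\section{Approximate controllability}\label{sec:4}

This section determines the order of the cost for all parameters. Three lemmas
lead to the upper bound and a fourth gives the lower bound. Fix $r_0>0$ with
$\omega_{r_0}\neq\emptyset$.

\begin{lemma}\label{l:gap}
There is $c_0>0$ such that, for large $N$, for $0\leq\rho\leq N$ and for every
$w\in\dom L^N$ vanishing on $\omega_{r_0}$,
\[
\|\Pi_{c_0N}(L+\rho)^Nw\|\leq e^{-N}\|(L+\rho)^Nw\|.
\]
\end{lemma}

\begin{proof}
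On $\omega_{r_0}$ we have $\Pi_\mu w=-(1-\Pi_\mu)w$. Lemma~\ref{l:std}(b) gives
\[
\|w\|\leq2C_0e^{C_0\mu}\|(1-\Pi_\mu)w\|
\leq2C_0e^{C_0\mu}\mu^{-2N}\|(L+\rho)^Nw\|.
\]
Take $\mu=N/C_0$. For large $N$ we have
$\|\Pi_{\mu/4}(L+\rho)^Nw\|\leq(\mu^2/15)^N\|w\|$. Since $15>e^2$, the claim
holds with $c_0=1/(4C_0)$.
\end{proof}

\begin{lemma}\label{l:loc}
Let $R=\sum P_jG_j$ be a sum of a fixed number of terms, where the $G_j$ are
observed and the $P_j$ are real polynomials of degree at most $K_0N$, for a
fixed integer $K_0$. There is a function $0\leq\chi\leq1$, with
$\chi\geq e^{-o(N)}$ on $[0,CN^2]$ for each fixed $C$, that has the following
property. For each $\phi\in X$ there is $w\in\dom L^N$, vanishing on
$\omega_{1/\log N}$, such that
\[
\|(L+\rho)^N(w-(\chi R)(L)\phi)\|\leq
N^{2N+o(N)}\max_j|P_j|_{N^2}\,\|\cL^*\phi\|\qquad(0\leq\rho\leq N).
\]
\end{lemma}

\begin{proof}
Put $K=(K_0+1)N$, $r=1/\log N$ and
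\[
\chi(\lambda)=\sinc^{2K}\Bigl(\frac{r\sqrt\lambda}{2K}\Bigr),\qquad
w=\sum_j(\chi P_j)(L)(1-D)G_j(L)\phi.
\]
For $r\sqrt\lambda\leq K$ we have $\chi(\lambda)\geq\exp(-Cr^2\lambda/K)$, which
is the required lower bound. For $k\leq K$ we have
$\lambda^k\chi(\lambda)\leq(2K/r)^{2k}\leq N^{2k}N^{o(N)}$. Hence
\[
\sup_{\lambda\geq0}\,(\lambda+\rho)^N\chi(\lambda)|P_j(\lambda)|
\leq N^{2N+o(N)}|P_j|_{N^2}.
\]
In particular $w\in\dom L^N$, and $w$ vanishes on $\omega_r$ by
Lemma~\ref{l:std}(a). The estimate follows from the identity
$(\chi R)(L)\phi-w=\sum_j(\chi P_j)(L)DG_j(L)\phi$.
\end{proof}

From now on $m\geq2$. In case (C), choose two short disjoint closed intervals
$\mathcal T_1,\mathcal T_2\subset\mathcal T$, with $\mathcal T_1$ on the left,
and put $G_j=\int_{\mathcal T_j}T(t,\cdot)\,dt$. In all three cases $G_1$ and
$G_2$ are observed, take values in $(0,1]$ on $[0,\infty)$, and
$G_1(\lambda)\geq c(1+\lambda)^{-2}$.

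\begin{lemma}\label{l:approx}
For large $n$ and $\rho=n^q$, there are real polynomials $P_1,P_2$ of degree at
most $Cn$, with $|P_j|_\rho\leq C^n$, such that
\[
\sup_{\lambda\geq0}\bigl|(1+\lambda/\rho)^n(P_1G_1+P_2G_2)(\lambda)
-G_1(\lambda)\bigr|\leq e^{-n}.
\]
\end{lemma}

\begin{proof}
Put $U_j=G_j$ in cases (F) and (C), and $U_j=G_j/G_1$ in case (R). It suffices
to prove the lemma for $U_1,U_2$. These functions are entire, with
$|U_j(z)|\leq Ce^{C|z|^{1/q}}$ and $0<U_j\leq1$ on $[0,\infty)$. Each is a
constant plus an integral \eqref{cauchy} with some measure $\nu_j$. By
\eqref{neg},
\begin{equation}\label{ratio}
U_j(-r)\geq c,\qquad U_1(-r)\leq Ce^{-cr^{1/q}}U_2(-r)\qquad(r\geq0).
\end{equation}
We shall choose a large $Y$ and then a large integer $K$. In this proof,
constants without subscripts depend on neither. Put $M=Kn$. We will use that,
for each $\delta>0$,
\begin{equation}\label{young}
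(1+|z|/\rho)^n\leq\exp(\delta|z|^{1/q}+C_\delta n).
\end{equation}

\emph{Step 1: duality.} Let $\sigma$ be a compactly supported real measure on
$[0,\infty)$ of total variation at most one, and let
$d\mu=(1+\lambda/\rho)^nd\sigma$. Suppose that
\begin{equation}\label{mom}
\Bigl|\int\lambda^kU_j\,d\mu\Bigr|\leq e^{-M}\rho^k\qquad(0\leq k<M,\ j=1,2).
\end{equation}
We claim that $|\int U_1\,d\sigma|\leq e^{-n}$. To see that this is enough,
consider the compact convex set of pairs with $\deg P_j<M$ and
$|P_1|_\rho+|P_2|_\rho\leq e^M$. By the Hahn--Banach theorem, the least uniform
error that these pairs attain on a compact interval is
\[
\sup_\sigma\Bigl(\int U_1\,d\sigma
-e^M\max_{j,\,k<M}\rho^{-k}\Bigl|\int\lambda^kU_j\,d\mu\Bigr|\Bigr).
\]
The bracket is negative unless \eqref{mom} holds, so the error is at most
$e^{-n}$. Letting the interval increase to $[0,\infty)$ and using compactness
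gives the lemma.

To prove the claim, define
\[
W_j(z)=\int\frac{U_j(\lambda)\,d\mu(\lambda)}{z-\lambda},\qquad
\cN=1+\max_{j,\ 0\leq k<n}\Bigl|\int(1+\lambda/\rho)^kU_j\,d\sigma\Bigr|.
\]
Expanding the Cauchy kernel at $z=-\rho$ gives
\begin{equation}\label{taylor}
W_j(z)=\Bigl(1+\frac z\rho\Bigr)^n\int\frac{U_j\,d\sigma}{z-\lambda}
-\frac1\rho\sum_{k<n}\Bigl(1+\frac z\rho\Bigr)^k
\int\Bigl(1+\frac\lambda\rho\Bigr)^{n-1-k}U_j\,d\sigma.
\end{equation}
In particular,
\begin{equation}\label{Wbd}
|W_j(z)|\leq Cn\,\cN(1+|z|/\rho)^n\qquad(\re z\leq-c).
\end{equation}

\emph{Step 2: the function $Z=U_1W_2-U_2W_1$ is small.} The quotient
\[
\frac{U_1(z)U_2(\lambda)-U_2(z)U_1(\lambda)}{z-\lambda}
\]
is entire in $z$. It is bounded by $Ce^{C|z|^{1/q}}$ uniformly in
$\lambda\geq0$; use the maximum principle when $|z-\lambda|\leq1$. By
\eqref{taylor} and \eqref{young}, $Z$ is entire and
\begin{equation}\label{Zbd}
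|Z(z)|\leq\cN C^ne^{C|z|^{1/q}}.
\end{equation}
For $\re z\geq0$ we have
\[
\frac{U_j(z)-U_j(\lambda)}{z-\lambda}
=\int_\Sigma\frac{d\nu_j(\zeta)}{(z-\zeta)(\zeta-\lambda)},
\quad\text{and hence}\quad
Z(z)=\int_\Sigma\frac{W_2\,d\nu_1-W_1\,d\nu_2}{z-\zeta}.
\]
By \eqref{Wbd} and \eqref{young}, the last integral has the form \eqref{cauchy}
with the bound $\cN C^n$ in place of $C$. Thus $|Z|\leq\cN C^n$ in the closed
right half-plane, and there
\[
\Bigl|Z(z)-\sum_{k<M}Z_kz^{-k-1}\Bigr|\leq\cN C^n(CM^q/|z|)^M.
\]
Asymptotic expansions are unique, so the $Z_k$ can also be computed by
multiplying the series of the $U_j$ and $W_j$ at infinity. The coefficients of
the $W_j$ are the moments in \eqref{mom}. Therefore
$|Z_k|\leq Ce^{-M}(CM^q)^k$ for $k<M$. It follows that
$|Z(iy)|\leq\cN C^ne^{-M}$ for real $|y|\geq CM^q$.

Seen from the disc $|z-\rho|\leq\rho/2$, this part of the imaginary axis has
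harmonic measure at least $c\rho/M^q=cK^{-q}$. The two-constants theorem gives
$|Z|\leq\cN C^n\exp(-cK^{1-q}n)$ on that disc. By \eqref{Zbd} and the
three-circles theorem,
\[
|Z(z)|\leq\cN\exp\bigl((C_Y-c_YK^{1-q})n\bigr)\qquad(|z|\leq2Y\rho).
\]
Since $q<1$, we can choose $K=K(Y)$ so that the right side is at most
$\cN\exp(-Y^{1/q}n)$.

\emph{Step 3: the $W_j$ are small.} Write $W_1=(U_1W_2-Z)/U_2$. By Step 2,
\eqref{ratio}, \eqref{young} and \eqref{Wbd},
\[
|W_1|\leq\cN C^n\exp(-cY^{1/q}n)\qquad\text{on }[-2Y\rho,-Y\rho].
\]
The functions $W_j(z)(1-z/\rho)^{-n}$ are bounded by $\cN C^n$ in the half-plane
$\re z<-\rho/4$. Slit this half-plane along the segment above, with $Y\geq8$.
The slit has harmonic measure at least $c$ at the point $-Y\rho/2$. By Harnack's
inequality, it has harmonic measure at least $c/Y$ on the disc
$\mathbb D=\{|z+\rho|\leq\rho/2\}$. Hence, for $j=1$,
\begin{equation}\label{Wsmall}
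|W_j|\leq\cN C^n\exp(-cY^{1/q-1}n)\qquad\text{on }\mathbb D.
\end{equation}
The identity $W_2=(Z+U_2W_1)/U_1$ gives the same bound for $W_2$ on the real
diameter of $\mathbb D$. The two-constants theorem extends it to $\mathbb D$,
with new constants independent of $Y$.

Since $q<1$, we can fix $Y$ so that the right side of \eqref{Wsmall} is at most
$\cN e^{-3n}$. Cauchy's estimates in \eqref{taylor} then give
$\cN-1\leq\rho2^ne^{-3n}\cN$. So $\cN-1\leq e^{-n}$ for large $n$, which proves
the claim.
\end{proof}

\begin{lemma}\label{l:lower}
Let $\theta\geq1$. Suppose that, for each small $\eta>0$ and all large $N$,
there is a function $\Phi\asymp\lambda^{N+1}$ on $[N^{2-2\eta},\infty)$ with the
following property. Each $G=G_1,\dots,G_m$, or in case {\rm(C)} each
$G=T(t,\cdot)$ with $t\in\mathcal T$, admits a polynomial $Q$ of degree at most
$N$ such that
\begin{equation}\label{typeII}
|G-Q/\Phi|\leq N^{-(\theta(2-q)-O(\eta))N}\qquad\text{on }[N^{2-2\eta},\infty).
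\end{equation}
Then $a_-^0\geq\theta\ell$. The hypothesis always holds with $\theta=1$.
\end{lemma}

\begin{proof}
Fix $0<a<a'<\ell$. Choose a ball $B\Subset\Omega$ and $r>0$ with
$\dist(B,\omega)>a'+r$. Put $\xi_0=(2N+2)/a'$ and
$\phi_0(y)=\zeta(y)\cos(\xi_0y_1)$, where $0\neq\zeta\in C_c^\infty(B)$ is
fixed. Then
\begin{equation}\label{quasi}
\|\phi_0\|\asymp1,\qquad
\|(\sqrt L-\xi_0)\phi_0\|\leq\xi_0^{-1}\|(L-\xi_0^2)\phi_0\|\leq C.
\end{equation}

We first remove the low frequencies of $\phi_0$. Let $\mu=N^{1-\eta}$ and
$k=\lceil N^{1-\eta/2}\rceil$, fix an integer $p>1/\eta$, and set
\[
\vartheta(\xi)=\Bigl[1-\sinc^{2p}\Bigl(\frac{r\xi}{2pk}\Bigr)\Bigr]^k.
\]
This even function has type $r$ and takes values in $[0,1]$ on $\R$. It is
$1-o(1)$ for $\xi\geq\xi_0/2$, and at most $(C\mu/k)^{2k}\leq e^{-k}$ for
$|\xi|\leq\mu$. By Lemma~\ref{l:std}(b) and duality, there is $\phi_1$ supported
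in $B$ with
\[
\Pi_\mu\phi_1=\Pi_\mu\vartheta(\sqrt L)\phi_0,\qquad
\|\phi_1\|\leq Ce^{C\mu-k}=O(1/N).
\]

Let $J_\nu$ be the Bessel function, and define
\[
\psi=J_{2N+2}(a'\sqrt L)\bigl(\vartheta(\sqrt L)\phi_0-\phi_1\bigr),\qquad
w=L^{-N-1}\psi.
\]
Then $\Pi_\mu w=0$. The function $\xi^{-2N-2}J_{2N+2}(a'\xi)$ is even, entire of
type $a'$ and bounded on $\R$, so $w$ vanishes on $\omega$. Recall that
$|J_\nu|\leq1$ on $\R$, and that $J_\nu(\nu+t)\asymp\nu^{-1/3}$ for bounded $t$
and large $\nu$ \cite[\S\S10.14, 10.19]{NIST}. By \eqref{quasi},
$\|\psi\|\geq cN^{-1/3}$ and $\|(1-\Pi_{2N/a})\psi\|=O(1/N)$.

Put $\phi=\Phi(L)w$. Since $\Phi\asymp\lambda^{N+1}$, we have
$\|\Pi_{2N/a}\phi\|=(1-o(1))\|\phi\|$. Choosing
$N=\lfloor(1-\eta)a\Lambda/2\rfloor$ gives
$\|\phi\|_{-s}\geq(1+c)\eps\|\phi\|$ for small $\eps$. Since $Q(L)w$ vanishes on
$\omega$,
\[
DG(L)\phi=D(G-Q/\Phi)(L)\phi.
\]
Now \eqref{typeII} and Lemma~\ref{l:dual} give
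$\cC_s^0(\eps)\geq c\,\eps N^{(\theta(2-q)-O(\eta))N}$. Let $\eps\to0$, then
$\eta\to0$ and $a\to\ell$.

For the last assertion in case (C), take $\Phi=\lambda^{N+1}$ and use
\eqref{expT}. In the other cases take $\Phi=\lambda^N/G_1$ and use
Lemma~\ref{l:gevrey}. In both, $M=N+1$.
\end{proof}

\begin{theorem}\label{t:order}
Let $0<q<1$ and $m\geq2$, and let the instants be arbitrary.
\begin{itemize}
\item[(i)] In each of the cases {\rm(R)}, {\rm(F)}, {\rm(C)} and for every
$s>0$, we have $\ell\leq a_-^0\leq a_+^0<\infty$.
\item[(ii)] Under {\rm(H$_1$)--(H$_2$)}, system \eqref{sys} is approximately
controllable in cases {\rm(R)} and {\rm(F)}. If $0<s<2$, then $a_\pm=a_\pm^0$.
In particular, $\log\cC_s(\eps)\asymp\eps^{-1/s}\log(1/\eps)$ as $\eps\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The lower bound is Lemma~\ref{l:lower}. For the upper bound, apply
Lemma~\ref{l:loc} with $N=n$ to the polynomials of Lemma~\ref{l:approx}. The
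function $\psi=(1+L/\rho)^nw$ satisfies
\[
\|\psi-(\chi G_1)(L)\phi\|\leq e^{-n}\|\phi\|+n^{Cn}\|\cL^*\phi\|.
\]
Lemma~\ref{l:gap} gives $\|\Pi_{c_0n}\psi\|\leq e^{-n}\|\psi\|$. Moreover
$\chi G_1\leq1$, and $\chi G_1\geq e^{-o(n)}$ on $[0,c_0^2n^2]$. Hence, for
large $n$,
\begin{equation}\label{crude}
\|\Pi_{c_0n}\phi\|\leq e^{-n/2}\|\phi\|+n^{Cn}\|\cL^*\phi\|.
\end{equation}
For every $\mu>0$ we also have
\begin{equation}\label{split}
\|\phi\|_{-s}\leq C\|\Pi_\mu\phi\|+\mu^{-s}\|\phi\|.
\end{equation}
Take $n=\lceil2^{1/s}\Lambda/c_0\rceil$ and $\mu=c_0n$. Then \eqref{dual} holds
for small $\eps$, with $K=Cn^{Cn}$.

(ii) Fix $s<s'<2$. By Theorem~\ref{t:exist}, the points $(\mathcal Fx)(b)$ lie
in a ball $\mathcal B$ of $\dom L^{s'/2}$. By (i) with $s'$ in place of $s$,
each $z\in\mathcal B$ is within $\delta$ of some $\cL v$ with
$\|v\|\leq K_\delta$, where
\[
\log K_\delta=O\bigl(\delta^{-1/s'}\log(1/\delta)\bigr).
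\]
Let $Vz$ be the minimizer of $\delta^{-2}\|\cL v-z\|^2+K_\delta^{-2}\|v\|^2$.
The map $V$ is linear and bounded. For $z\in\mathcal B$ it satisfies
$\|\cL Vz-z\|\leq2\delta$ and $\|Vz\|\leq2K_\delta$.

Given $v^0\in X^m$, Schauder's theorem provides a solution of
\[
x=\mathcal Fx+\mathcal K\bigl(v^0-V[(\mathcal Fx)(b)]\bigr).
\]
It is a mild solution with $\|x(b)-\cL v^0\|\leq2\delta$, and its control has
norm at most $\|v^0\|+2K_\delta$. The range of $\cL$ is dense by (i), so
\eqref{sys} is approximately controllable.

Conversely, every mild solution has $x(b)=z+\cL v$ with $z\in\mathcal B$. So
$x(b)$ is within $2\delta$ of $\cL(v+Vz)$. Together, these two facts give
\[
\cC^0_s(\eps+2\delta)-2K_\delta\leq\cC_s(\eps)
\leq\cC^0_s(\eps-2\delta)+2K_\delta.
\]
Take $\delta=\eta\eps$. Since $s'>s$, we have $\log K_\delta=o(\Lambda)$, which
is negligible by (i). Letting $\eps\to0$ and then $\eta\to0$ proves that
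$a_\pm=a_\pm^0$.
\end{proof}

\section{Optimality}\label{sec:5}

We now turn to the leading constant of the optimal cost. The geometry enters the
upper bound through one length.

\begin{definition}\label{d:kappa}
Let $\kappa$ be the infimum of the numbers $a>0$ for which there are $r,c>0$
such that
\[
\|\Pi_{2N/a}L^Nw\|\leq e^{-cN}\|L^Nw\|
\]
for all large $N$ and all $w\in\dom L^N$ vanishing on $\omega_r$.
\end{definition}

The number $\kappa$ depends only on $\Omega$ and $\omega$. It is finite by
Lemma~\ref{l:gap}.

\begin{lemma}\label{l:slab}
Under {\rm(G)} we have $\kappa\leq\ell$.
\end{lemma}

\begin{proof}
First let $w\in H^{2N}(\R^d)$ have compact support in the slab $|y_1|\leq a$.
Put $\psi=(-\Delta)^Nw$ and $\xi_0=2N/a$. We claim that
\begin{equation}\label{slab}
|\widehat\psi(\xi)|\leq\|\psi\|_{L^1}
\exp\Bigl(-\frac{2N}3\bigl(1-|\xi|^2/\xi_0^2\bigr)^{3/2}\Bigr)
\qquad(|\xi|<\xi_0).
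\end{equation}
Fix $\xi'\in\R^{d-1}$ with $|\xi'|<\xi_0$. Let
$\sigma(z)=(\xi_0^2-|\xi'|^2-z^2)^{1/2}$ be the principal branch, defined on the
plane slit along two real half-lines. It satisfies $\re\sigma\geq|\im z|$. The
function
\[
\widehat w(z,\xi')(\xi_0+\sigma)^{2N}e^{-a\sigma}
=\widehat\psi(z,\xi')\Bigl(\frac{\xi_0+\sigma}{\xi_0-\sigma}\Bigr)^Ne^{-a\sigma}
\]
is holomorphic on the slit plane. It is bounded, because
$|\widehat\psi(z,\xi')|\leq\|\psi\|_{L^1}e^{a|\im z|}$. On the slits $\sigma$ is
imaginary, so the modulus of the function is at most $\|\psi\|_{L^1}$ there, and
hence everywhere. For real $z$ between the slits, put $t=\sigma/\xi_0\in(0,1]$.
The inequality $e^{2t}(1-t)/(1+t)\leq e^{-2t^3/3}$ now gives \eqref{slab}.

Let $\ell<a<a'<a''$. Suppose that $d=1$. Choose a finite set $E\subset\omega$
such that every point of $\overline\Omega$ is within distance $a$ of $E$, and
choose $r$ with $E\subset\omega_r$. Let $w\in\dom L^N$ vanish on $\omega_r$. Its
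odd periodic extension is locally in $H^{2N}$. Cut this extension at the points
of $E$ and their images. Each period splits into a fixed number of pieces,
supported in intervals of length at most $2a$. By \eqref{slab}, each sine
coefficient of $L^Nw$ of frequency at most $2N/a'$ is $O(e^{-cN}\|L^Nw\|)$.
There are $O(N)$ such coefficients, so $\kappa\leq a'$.

In the other case of (G), $\ell$ is the largest inradius of the convex bodies. A
centrally symmetric convex body lies in a slab whose half-width is its inradius.
So, for small $r$, a function $w\in\dom L^N$ vanishing on $\omega_r$ splits into
finitely many pieces with disjoint compact supports. Each support lies in a slab
of half-width $a$ and is at distance greater than $r$ from $\partial\Omega$. By
\eqref{slab}, the $L^2$ norm of $\widehat{L^Nw}$ on $|\xi|\leq2N/a'$ is at most
$e^{-cN}\|L^Nw\|$.

Let $\vartheta$ be the convolution of the indicator of
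$\{|\xi|\leq N/a'+N/a''\}\subset\R$ with the probability density proportional to
$\sinc^{2N}(r\xi/(2N))$. It has type at most $r$ and takes values in $[0,1]$ on
$\R$. It is at least $\frac12$ on $[0,2N/a'']$ and at most $e^{-cN}$ beyond
$2N/a'$. Lemma~\ref{l:std}(a) gives
\[
\|\Pi_{2N/a''}L^Nw\|\leq2\|\vartheta(\sqrt L)L^Nw\|\leq Ce^{-cN}\|L^Nw\|.
\]
So $\kappa\leq a''$. In both cases, let $a''\to\ell$.
\end{proof}

The order and the instants enter through a block Hankel matrix. In case (R) or
(F), let $\sM_n[K,K']$ have rows $0\leq k<K$, columns $(j,i)$ with
$2\leq j\leq m$ and $0\leq i<K'$, and entries
\[
n^{-q(k+i+1)}F_{j,k+i+1}.
\]
By Lemma~\ref{l:gevrey}, these entries are at most $C^n$ in modulus when $K$ and
$K'$ are $O(n)$. The matrix $\sM_n=\sM_n[(m-1)n,n]$ is square.

\begin{definition}\label{d:reg}
The parameters $(q,t_1,\dots,t_m)$ are \emph{regular} if
$\log|\det\sM_n|\geq-o(n^2\log n)$ along a sequence of integers $n_k\to\infty$
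with $n_{k+1}/n_k\to1$.
\end{definition}

This condition does not involve $\Omega$, $\omega$ or $s$.

\begin{lemma}\label{l:reg}
There is a set $\mathcal Q\subset(0,1)$ of full measure, containing $\frac12$,
such that for each $q\in\mathcal Q$ and $m\geq2$ the parameters are regular for
almost all $(t_1,\dots,t_m)$, in both cases {\rm(R)} and {\rm(F)}.
\end{lemma}

\begin{proof}
It suffices to treat one value of $m$ and one case. Constant factors in the
$F_j$ change $\log|\det\sM_n|$ by $O(n)$, so we may use the series
\eqref{series}. Then $\det\sM_n$ is a polynomial of degree $O(n^2)$ in
$\beta=(\beta_1,\dots,\beta_m)$. Its coefficients are holomorphic in
$0<\re q<1$. By Lemma~\ref{l:gevrey}, they are bounded by $C^{n^2}$, locally
uniformly in $q$.

We compute one coefficient. Put $e_j=j-1$ in case (R) and $e_j=0$ in case (F).
For $k\geq e_j$, the polynomial $F_{j,k}$ is homogeneous of degree $k-e_j$ in
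$\beta_1,\dots,\beta_j$, and its coefficient of $\beta_j^{k-e_j}$ is
$\gamma_{k-e_j}$. For $k<e_j$ it is zero. Expand the determinant along the
column blocks $j=m,m-1,\dots,2$. The variable $\beta_m$ occurs only in block
$m$. Its largest possible exponent forces this block to use the last $n$ rows
and to contribute only powers of $\beta_m$. Repeat the argument with
$\beta_{m-1},\dots,\beta_2$. One monomial thus has the coefficient
\[
c_n(q)=\pm\prod_{j=2}^m n^{-qn^2(j-1)}\det(\gamma_{r_j+k+i})_{0\leq k,i<n},
\qquad r_j=(j-2)n+1-e_j\geq0.
\]

Let $q=\frac12$ and $n=2p$. Then $\gamma_{2l+1}=0$ and
$\gamma_{2l}=(-1)^l\Gamma(l+\frac12)/\sqrt\pi$. Separating rows and columns by
parity splits the $j$th determinant, up to sign, into two determinants
$\det(\gamma_{2(l+k+i)})_{0\leq k,i<p}$ with $l=r_j/2+O(1)$ and $l\geq0$. The
formula for the moment determinants of the Laguerre weight gives
\[
\bigl|\det(\gamma_{2(l+k+i)})_{0\leq k,i<p}\bigr|
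=\pi^{-p/2}\prod_{k<p}k!\,\Gamma\bigl(l+k+\tfrac12\bigr)
=n^{p(p+l)}e^{O(n^2)}.
\]
Here we used $\log\Gamma(t)=t\log n+O(n)$ for $\frac12\leq t\leq Cn$. The $j$th
determinant therefore has modulus $n^{n^2(j-1)/2}e^{O(n^2)}$. The powers of $n$
in $c_n$ cancel, and
\begin{equation}\label{half}
|c_n(\tfrac12)|\geq C^{-n^2}\qquad(n\text{ even}).
\end{equation}

To pass to other parameters we use the Remez inequality of \cite{BG}. For a real
polynomial $P$ of degree at most $k\geq1$ on a cube $K\subset\R^m$ and a
measurable $E\subset K$, it states that
$\sup_K|P|\leq(4m|K|/|E|)^k\sup_E|P|$. Since the coefficients of $P$ are at most
$C^k\sup_K|P|$, we obtain the following on a fixed cube:
\begin{itemize}
\item[($*$)] outside a set of measure $\delta$, the modulus $|P|$ is at least
$(c\delta)^k$ times the largest modulus of a coefficient of $P$.
\end{itemize}
Applying the inequality to $|P|^2$ extends ($*$) to complex coefficients.

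Fix a closed disc centred at $\frac12$, of radius less than $\frac12$. Let $P_n$
be the monic polynomial whose roots are the zeros of $c_n$ in a slightly larger
disc. By \eqref{half} and Jensen's formula, $\deg P_n=O(n^2)$. The quotient
$c_n/P_n$ has no zeros in the larger disc and is at most $C^{n^2}$ in modulus
there. At the centre it is at least $C^{-n^2}$ in modulus. Harnack's inequality
gives $|c_n|\geq C^{-n^2}|P_n|$ on the first disc.

Apply ($*$) to $P_n$ on the real diameter, with $\delta=(\log n)^{-3}$ and
$n=n_k=2\lceil e^{\sqrt k}\rceil$. These values of $\delta$ are summable in $k$.
The Borel--Cantelli lemma and an exhaustion by discs show that, for almost every
$q$,
\[
\log|c_{n_k}(q)|\geq-Cn_k^2\log\log n_k\qquad\text{for large }k.
\]
By \eqref{half}, this also holds at $q=\frac12$. For such a $q$, apply ($*$) and
the Borel--Cantelli lemma in the same way to $\det\sM_{n_k}$, as a polynomial in
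$\beta$. This proves regularity for almost every $\beta$. Finally, the map from
the instants to $\beta$ is a diffeomorphism onto an open set.
\end{proof}

\begin{lemma}\label{l:HP}
Let the parameters be regular and put $\theta=m/(m-1)$. Then the hypothesis of
Lemma~\ref{l:lower} holds. Moreover, for small $\eta>0$ and all large $N$, there
are real polynomials $P_1,\dots,P_m$ of degree at most $2N$ such that
$R=\sum P_jG_j$ satisfies
\begin{equation}\label{typeI}
\frac12\leq\Bigl(\frac\lambda{N^2}\Bigr)^NR(\lambda)\leq2
\quad(\lambda\geq N^{3/2}),\qquad
|P_j|_{N^2}\leq N^{(\theta(2-q)+O(\eta))N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $n$ be a large term of the sequence in Definition~\ref{d:reg}. Put
$\rho=n^q$, $K=(m-1)n$ and $l=\lceil\eta n\rceil$. We first claim that
\begin{equation}\label{inv}
\sM_n[K-l,n+l]\ \text{ and }\ \sM_n[K+l,n-l]^{\mathsf T}
\ \text{ have right inverses of norm at most }n^{\eta n}.
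\end{equation}
If the first assertion fails, a unit vector $y$ satisfies
$\|\sM_n[K-l,n+l]^{\mathsf T}y\|\leq n^{-\eta n}$. Identify vectors with
polynomials through their coefficients. For $0\leq i<l$, the Hankel structure
shows that $\sM_n^{\mathsf T}(z^iy)$ is a subvector of
$\sM_n[K-l,n+l]^{\mathsf T}y$. Hence
\[
\|\sM_n^{\mathsf T}(Qy)\|\leq l\,n^{-\eta n}\|Q\|\qquad(\deg Q<l).
\]
Gelfond's inequality for products of polynomials \cite[Lemma 1.6.11]{BoGu} gives
$\|Qy\|\geq C^{-n}\|Q\|\,\|y\|$. So $\sM_n$ has at least $l$ singular values not
exceeding $C^nn^{-\eta n}$. The others are at most $C^n$. Therefore
$|\det\sM_n|\leq C^{n^2}n^{-\eta^2n^2}$, which contradicts regularity. The
second assertion is proved in the same way: now $y$ is a tuple of $m-1$
polynomials of degree less than $n-l$, and one applies $\sM_n$ to $Qy$.

\emph{Proof of \eqref{typeI}.} Given $N$, choose $n$ in the sequence with
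$N\leq K-5l$ and $K=(1+O(\eta))N$. For $j\geq2$ write
$P_j=\sum_{i<n+l}p_{j,i}(\lambda/\rho)^i$. In the series of
$\sum_{j\geq2}P_jF_j$, the coefficient of $(\rho/\lambda)^{k+1}$ is the $k$th
entry of $\sM_n[K-l,n+l]\,p$. By \eqref{inv}, we can make this entry equal to
$1$ for $k=N-2$ and to $0$ for all other $k<K-l$. Let $-P_1$ be the polynomial
part of the series. Then $|P_j|_\rho\leq C^nn^{\eta n}$ for all $j$. By
Lemma~\ref{l:gevrey}, for $\lambda\geq N^{3/2}$,
\[
\sum_{j=1}^mP_jF_j=(\rho/\lambda)^{N-1}
+O\bigl(C^nn^{\eta n}(\rho/\lambda)^{K-l}\bigr)=(1+o(1))(\rho/\lambda)^{N-1}.
\]
The last step uses $K-l-N\geq4l$ and $\rho/\lambda\leq Cn^{-1/2}$. Multiply this
identity by $G_1$, which is asymptotic to $c_*/\lambda$ with $c_*>0$. Then
multiply all the $P_j$ by $c_*^{-1}\rho(N^2/\rho)^N$. The first part of
\eqref{typeI} follows, and now
\[
|P_j|_{N^2}\leq C^nn^{\eta n}(N^2/\rho)^{N+n+l}.
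\]
Since $N+n+l=(\theta+O(\eta))N$, this is the second part.

\emph{Proof of \eqref{typeII}.} This time choose $n$ with $K+5l\leq N$ and
$K=(1+O(\eta))N$. Consider
\[
P(\lambda)=(\lambda/\rho)^N+\sum_{k<K+l}p_k(\lambda/\rho)^k.
\]
By the second part of \eqref{inv}, we can choose $|p_k|\leq C^nn^{\eta n}$ so
that the coefficients of $\lambda^{-1},\dots,\lambda^{-(n-l)}$ vanish in the
series of every $PF_j$. Let $Q_j$ be the polynomial part of that series. As
above, for $\lambda\geq N^{3/2}$,
\[
P=(1+o(1))(\lambda/\rho)^N,\qquad
|PF_j-Q_j|\leq C^nn^{\eta n}(\rho/\lambda)^{n-l}.
\]
Thus $\Phi=\rho^NP/G_1\asymp\lambda^{N+1}$, and
\[
|G_j-\rho^NQ_j/\Phi|=G_1|PF_j-Q_j|/P\leq C^nn^{\eta n}(\rho/\lambda)^{N+n-l}.
\]
For $\lambda\geq N^{2-2\eta}$, this is \eqref{typeII}.
\end{proof}

\begin{theorem}\label{t:exact}
\leavevmode
\begin{itemize}
\item[(i)] Consider \eqref{sys} in case {\rm(R)} or {\rm(F)}, with $m\geq2$,
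under {\rm(H$_1$)--(H$_2$)}. Let $0<s<2$; for the linear system any $s>0$ is
allowed. Suppose that the parameters are regular, as they are for
$q\in\mathcal Q$ and almost all instants. Then
\[
\frac m{m-1}\,\ell\leq a_-\leq a_+\leq\frac m{m-1}\,\kappa.
\]
\item[(ii)] In case {\rm(C)}, for every $0<q<1$ and $s>0$, we have
$\ell\leq a^0_-\leq a^0_+\leq\kappa$.
\item[(iii)] If {\rm(G)} holds, then $\kappa=\ell$. Consequently, as $\eps\to0$,
\[
\log\cC_s(\eps)\sim\theta\Bigl(1-\frac q2\Bigr)\frac\ell s\,
\eps^{-1/s}\log\frac1\eps,
\]
with $\theta=\frac m{m-1}$ in the situation of {\rm(i)} and $\theta=1$ in that
of {\rm(ii)}.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{t:order}(ii), it suffices to treat the linear systems. The lower
bounds follow from Lemmas~\ref{l:lower} and~\ref{l:HP}.

We first check that \eqref{typeI} holds in case (C), with $\theta=1$ and a
single observed function. Choose $k_0\in\{N,N+1\}$ with
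$|\sin\pi qk_0|\geq\frac12\sin\pi q$. The reflection formula gives
$|\Gamma(-qk_0)|\leq C^NN^{-qN}$. The coefficients of a polynomial of degree
less than $2N$ are at most $C^N$ times its $L^2$ norm on a fixed interval. Using
this in the variable $t^{-q}$, we find by duality a function $\vartheta$ with
\[
\|\vartheta\|_{L^2(\mathcal T)}\leq C^N,\qquad
\int_{\mathcal T}\vartheta(t)t^{-qk-1}\,dt=\delta_{k,k_0}\quad(0\leq k<2N).
\]
By \eqref{expT} with $M=2N$,
\[
\int_{\mathcal T}\vartheta(t)T(t,\lambda)\,dt
=(1+o(1))\frac{(-1)^{k_0}}{\Gamma(-qk_0)}\lambda^{-k_0-1}
\qquad(\lambda\geq N^{3/2}).
\]
Dividing this function by $\|\vartheta\|$ makes it observed. The polynomial
\[
P(\lambda)=(-1)^{k_0}\|\vartheta\|\,\Gamma(-qk_0)N^{2N}\lambda^{k_0+1-N}
\]
then gives \eqref{typeI}.

The upper bounds in (i) and (ii) now have the same proof. Let $a>\kappa$ and
$\phi\in X$. Apply Lemma~\ref{l:loc} to the function $R$ in \eqref{typeI}, and
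put $\psi=(L/N^2)^Nw$ and $\Theta(\lambda)=(\lambda/N^2)^NR(\lambda)$. Then
\[
\|\psi-(\chi\Theta)(L)\phi\|\leq\mathcal E,\qquad
\mathcal E=N^{(\theta(2-q)+O(\eta))N}\|\cL^*\phi\|.
\]
We need no bound for $\Theta$ at low frequencies, because Lemma~\ref{l:gap}
gives
\[
\|\psi\|\leq2\|(1-\Pi_{c_0N})\psi\|\leq4\|\phi\|+2\mathcal E.
\]
By Definition~\ref{d:kappa}, $\|\Pi_{2N/a}\psi\|\leq e^{-cN}\|\psi\|$ for large
$N$. Since $\chi\Theta\geq e^{-o(N)}$ on $[N^{3/2},4N^2/a^2]$, it follows that
\[
\|(\Pi_{2N/a}-\Pi_{N^{3/4}})\phi\|\leq e^{-cN/2}\|\phi\|+e^{o(N)}\mathcal E.
\]
The remaining frequencies are covered by \eqref{crude} with
$n=\lceil N^{3/4}/c_0\rceil$. Altogether,
\[
\|\Pi_{2N/a}\phi\|\leq e^{-cN^{3/4}}\|\phi\|
+N^{(\theta(2-q)+O(\eta))N}\|\cL^*\phi\|.
\]
Take $N=\lceil(1+\eta)a\Lambda/2\rceil$ and use \eqref{split} with $\mu=2N/a$.
For small $\eps$, the total coefficient of $\|\phi\|$ is less than $\eps$. By
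Lemma~\ref{l:dual},
\[
\log\cC^0_s(\eps)\leq(\theta(2-q)+O(\eta))\,N\log N.
\]
Letting $\eps\to0$, then $\eta\to0$ and $a\to\kappa$ gives
$a_+^0\leq\theta\kappa$.

Finally, (ii) shows that $\ell\leq\kappa$ in every geometry. Together with
Lemma~\ref{l:slab}, this proves (iii).
\end{proof}

We finish with the Bolza problem. For a weight $\alpha>0$, its worst-case value
is
\[
\mathcal V_s(\alpha)=\sup_{\|x_b\|_s\leq1}\ \inf_{(x,v)}
\Bigl\{\|x(b)-x_b\|^2+\alpha\sum_{i=1}^m\|v_i\|^2\Bigr\},
\]
where the infimum runs over all controls and corresponding mild solutions of
\eqref{sys}.

\begin{theorem}\label{t:bolza}
Assume {\rm(H$_1$)--(H$_2$)}, $m\geq2$ and $0<s<2$, in case {\rm(R)} or
{\rm(F)}. As $\alpha\to0$,
\[
\mathcal V_s(\alpha)\asymp
\Bigl(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\Bigr)^{2s}.
\]
If in addition {\rm(G)} holds and the parameters are regular, then
\[
\mathcal V_s(\alpha)\sim\Bigl(\frac m{m-1}\,(2-q)\,\ell\,
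\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\Bigr)^{2s}.
\]
\end{theorem}

\begin{proof}
For $a>0$, define $\eps$ by
\[
\eps^{1/s}=(2-q)\,a\,\frac{\log\log(1/\alpha)}{\log(1/\alpha)}.
\]
Then $(1-\frac q2)\Lambda\log\Lambda\sim\frac1{2a}\log(1/\alpha)$. If $a>a_+$,
then $\alpha\,\cC_s(\eps)^2\leq\alpha^c=o(\eps^2)$, and so
$\mathcal V_s(\alpha)\leq(1+o(1))\eps^2$. If $a<a_-$, then
$\alpha\,\cC_s(\eps)^2\to\infty$. In that case there is a target for which every
pair $(x,v)$ has either $\|x(b)-x_b\|>\eps$ or $\alpha\|v\|^2\geq1$. Hence
$\mathcal V_s(\alpha)\geq\eps^2$ for small $\alpha$. Theorems~\ref{t:order}
and~\ref{t:exact} complete the proof.
\end{proof}

\begin{remark}
Two questions remain open. We do not know whether non-regular parameters exist.
We also do not know whether $a_-=a_+$ when (G) fails. Neither question affects
the order of the cost given by Theorem~\ref{t:order}.
\end{remark}

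\end{document}
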